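# Mondrian Partitioning Is Nearly Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict multidimensional k-anonymization divides a table with d attributes into boxes, each holding either no records or at least k. LeFevre, DeWitt and Ramakrishnan proved that finding an optimal partitioning is NP-hard, and gave a greedy O(d)-approximation known as Mondrian. We strengthen their hardness theorem to match their algorithm. For every sufficiently large fixed d and every k ≥ 2, the largest class size, the discernability metric and the average class size are each NP-hard to approximate within Ω(d), even when all records are distinct.

For the largest class size, the lower bound is (2 − o(1))(1 − 1/k)d, which matches the greedy ratio including its leading constant. For the discernability metric, the two differ by a factor (1 + o(1))k/(k − 1). We also prove weaker bounds, for large k, when individual faces of a box may be omitted.

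## 1. Introduction

A table released without names can still identify people through attributes such as age and postal code. K-anonymity [17] limits this risk by requiring every released combination of these attributes to be shared by at least k records. The multidimensional model of LeFevre, DeWitt and Ramakrishnan [14] treats records as points, divides the space into boxes, and replaces each record by a summary of its box. Smaller classes preserve more information.

Theorem 1 of [14] shows that optimal partitioning is NP-hard, using unbounded dimension and record counts written in binary. Du, Eppstein, Goodrich and Lueker [10] proved hardness in the plane for k = 3, and showed that the largest class size is NP-hard to approximate within less than 4/3. The greedy algorithm of [14], however, guarantees only a ratio of about 2d. We know of no earlier lower bound that grows with d.

This paper shows that a loss linear in d is unavoidable unless P = NP. Fix 0 < η < 1, a dimension d ≥ d₀(η), and any k ≥ 2, and write d′ = d − d^η. Suppose that the records are distinct and can be partitioned into classes of exactly k. Each of the following tasks is still NP-hard:

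- Keeping every class below **2d′(k − 1)** records. The greedy algorithm guarantees at most 2d(k − 1) + 1.
- Approximating the discernability metric within less than **2d′(1 − 1/k)²**.
- Approximating the average class size within less than **d′/(1 + min{1, d/k})**, a quantity that is at least d′/2.

### 1.1. Basic Definitions

A table is a multiset P of at least k points in ℝ^d. We write [n] = {1, …, n}, e_t for the t-th unit vector, and **1** for the all-ones vector.

**Box** A box is a product of intervals. Each interval may be a single point or unbounded, and each end may be open or closed. The smallest closed box containing points y and u is denoted [y, u]. Two boxes *overlap* if their interiors meet.

**K-Anonymous Partitioning** This is a partition of ℝ^d into finitely many regions, each containing either no points of P or at least k. The points in a non-empty region form a *class*. Regions are boxes unless stated otherwise. The definition in [14] also lets individual edges and vertices of a box be open, and we treat that variant in Section 4.

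**Perfect Partitioning** A partitioning is perfect if every class has exactly k points.

To specify a partitioning, it suffices to give classes with disjoint bounding boxes. The rest of the space can then be cut into empty boxes.

### 1.2. Quality Metrics

We use the largest class size [10], the discernability metric [5], and the normalized average class size [14]. With E ranging over the classes,

$$C_{MAX}=\max_E |E|,\qquad C_{DM}=\sum_E |E|^2,\qquad C_{AVG}=\frac{|P|}{k\cdot\#\text{classes}}.$$

A perfect partitioning attains the least possible values, which are k, k|P| and 1.

### 1.3. Paper Overview

Section 2 records the greedy guarantee. Section 3 derives our main results from a lemma about matching red and blue points with disjoint boxes. Section 4 extends the method to boxes with omitted faces. The matching lemma is proved in Section 5. Sections 6 and 7 discuss related work and open problems.

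## 2. Bounds on Greedy Quality

The greedy algorithm stops when no class can be split by an axis-parallel cut into two parts of size at least k. Such a partitioning is called *minimal*. The argument of [14, Theorem 2] gives the following guarantee, which we state without dependence on the number of duplicates.

**Proposition 1** *Under each of the three metrics, every minimal partitioning is within a factor ρ = 1 + 2d(1 − 1/k) of optimal.*

**Proof** Let E be a class. On each axis, take the least value x_l such that at least k points of E lie at or below x_l. Fewer than k lie strictly below it, and by minimality fewer than k lie strictly above it. So E consists of b ≥ 0 copies of (x₁, …, x_d) and a ≤ 2d(k − 1) other points.

Every partitioning has C_MAX ≥ max{b, k} ≥ (a + b)/ρ. Next, C_DM charges each point the size of its class. Every partitioning charges the points of E at least b² + ak in total, and Cauchy–Schwarz gives (a + b)² ≤ (1 + a/k)(b² + ak).

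Finally, give each distinct point a weight equal to its count, capped at k. Every class of any partitioning weighs at least k, while E weighs at most a + k ≤ ρk. This proves the bound for C_AVG. □

## 3. Hardness Results

A *red-blue box* is a box [y, u] with y red and u blue. Our reductions start from the following lemma.

**Lemma 1** *Let K ≥ 1 be an integer, let r be a sufficiently large power of 10, and put δ = r^(−K). A 3CNF formula can be mapped in polynomial time to red points y₁, …, y_N and blue points u₁, …, u_N in ℚ^r with the following properties. No red point agrees with a blue point in any coordinate, and:*

*(a) if the formula is satisfiable, the boxes [y_v, u_π(v)] are pairwise disjoint for some permutation π;*

*(b) otherwise, every family of pairwise non-overlapping red-blue boxes has at most δN members.*

We replace each colored point by a small configuration in D further dimensions. The main configuration is the cross used in [14] to show that the greedy size bound is tight. Each arm of the cross has k − 1 points and needs one more to form a class. In case (a), all arms can reach such a point simultaneously. In case (b), almost none can, and most crosses remain nearly whole.

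### 3.1. Spatial Templates

A *cone* is a product of D intervals, each equal to ℝ or to an open or closed half-line ending at 0.

**Template** A template is a bipartite graph of red and blue *sites*, placed at distinct locations z_a ∈ ℤ^D. Every red location differs from every blue location in all coordinates. Each edge e = ab has, at each of its ends a, a cone O_{a,e} and a non-empty multiset Q_{a,e} of integer points in that cone. We require that

1. the cones at any one site are pairwise disjoint;
2. z_b − z_a ∈ O_{a,e} and z_a − z_b ∈ O_{b,e};
3. |Q_{a,e}| + |Q_{b,e}| = k.

Number the red sites with p bits and the blue sites with p′ bits, taking p = 0 if there is one red site. Given the points of Lemma 1 and d ≥ D + r + 2pp′, we build a table P in ℝ^d.

For each site a and each v ∈ [N], the table has a *gadget* (a, v). It has the color of a, and contains one point for each x in the union of the multisets Q_{a,e}. The coordinates of that point are as follows.

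- **Arm coordinates** The first D coordinates are z_a + (v/(3N))**1** + θx. Here θ > 0 is a common scale with θ‖x‖_∞ < 1/(6N) for all x.
- **Matching coordinates** The next r coordinates are y_v if a is red, and u_v if a is blue.
- **Index coordinates** There is one coordinate for each red bit position, blue bit position, and c ∈ {0, 1}. A red point gets 0 if its site's bit is 0, and 3 otherwise. A blue point gets 1 if its site's bit is c, and 2 otherwise.

In any remaining coordinate, red points get 0 and blue points get 1.

The location corresponding to x = 0 is the *hub* of the gadget. It need not belong to P. In the arm coordinates, all points of site a lie in z_a + (0, 1/2)^D, and its gadgets occur in order of v along every axis.

**Lemma 2** *If the formula is satisfiable, P has a perfect partitioning. Otherwise, in every k-anonymous partitioning, at most δN classes meet both a given red site and a given blue site.*

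**Proof** In the satisfiable case, form one class for each v ∈ [N] and each edge e = ab with a red. It consists of the copy of Q_{a,e} in gadget (a, v) and the copy of Q_{b,e} in gadget (b, π(v)). These classes have size k and partition P. We check that their bounding boxes are disjoint.

Classes with different v are separated in the matching coordinates. Now fix v. Seen from the hub of (a, v), every point of site b has the same signs in the arm coordinates as z_b − z_a. Hence, in those coordinates, the class of e lies in O_{a,e} translated to this hub. The same holds at b. So the cones separate classes whose edges share a site. If two edges share no site, some index coordinate gives their classes the intervals [0, 1] and [2, 3].

In the unsatisfiable case, fix a red site a and a blue site b. From each class meeting both, choose one point of each site and take their bounding box. In arm coordinate l, all these boxes have min{z_{a,l}, z_{b,l}} + 3/4 in their interior. In each index or remaining coordinate, they have the same non-degenerate interval. Their projections to the matching coordinates are therefore distinct and non-overlapping, and Lemma 1(b) applies. □

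For the rest of Section 3, fix 0 < η < 1, let d be large, and put d′ = d − d^η and D = ⌈d′⌉ + 3. Take K = ⌈6/η⌉, and let r be the largest power of 10 not exceeding d^η/2. Then δ ≤ d^(−5). Our templates have at most 2d² sites of each color, so D + r + 2pp′ ≤ d. None of these conditions involves k.

For 0 ≤ t ≤ D, let σ_t be the vector with t entries +1 followed by D − t entries −1. For t ∈ [D], define

$$O_t=\{x:\ x_l\ge 0\text{ for }l<t,\quad x_t>0,\quad x_l\le 0\text{ for }l>t\}.$$

This cone contains both e_t and σ_t. The 2D cones ±O_t are pairwise disjoint. Indeed, coordinate t′ separates O_t from O_{t′} when t < t′, and coordinate t separates O_t from −O_{t′} when t ≤ t′. The other cases follow by negation.

### 3.2. Largest Class Size and Discernability

**Theorem 1** *Fix 0 < η < 1, d ≥ d₀(η) and k ≥ 2. Given a set P of distinct points in ℝ^d, it is NP-hard to distinguish the case that P has a perfect partitioning from the case that every k-anonymous partitioning into boxes satisfies*

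$$C_{MAX}\ge 2(d-d^{\eta})(k-1)\quad\text{and}\quad C_{DM}\ge 2(d-d^{\eta})(1-1/k)^2\,k|P|.$$

**Proof** Use one red site at the origin, joined to 2D blue sites at ±σ_t for t ∈ [D]. At the red end, the edge to ±σ_t has cone ±O_t and the *arm* ±{e_t, 2e_t, …, (k − 1)e_t}. At the blue end it has cone ℝ^D and the single point 0. The resulting table has 2DkN distinct points. By Lemma 2, it remains to consider an unsatisfiable formula and an arbitrary k-anonymous partitioning.

Consider red gadget v. Its *upper gate* is its hub shifted by 1/(6N) in every arm coordinate. Any box containing a point of this gadget and a point of a later red gadget contains the upper gate. So at most one class meets both this gadget and a later red gadget. Using the opposite shift, at most one class meets both it and an earlier red gadget.

Call the gadget *spoiled* if some class meets it, contains a blue point, and meets no other red gadget. By Lemma 2, at most 2DδN ≤ N/D gadgets are spoiled.

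Suppose that gadget v is not spoiled. A box meeting two of its arms contains its hub. A class lying wholly in the gadget meets two arms, since each arm has only k − 1 points. Thus, apart from the region containing the hub, at most two regions meet the gadget, and each meets only one arm. The region containing the hub therefore holds at least (2D − 2)(k − 1) points of the gadget. This gives the bound on C_MAX.

The squared size of a class is at least the sum of the squared sizes of its intersections with the gadgets. Hence

$$\frac{C_{DM}}{k|P|}\ \ge\ \frac{(1-1/D)N(2D-2)^2(k-1)^2}{2Dk^2N}\ \ge\ 2(D-3)(1-1/k)^2. \qquad\square$$

### 3.3. Average Class Size

In the preceding construction, the blue points can form many classes among themselves when k is small. To bound C_AVG, we arrange them in arms as well.

**Theorem 2** *Fix 0 < η < 1, d ≥ d₀(η) and k ≥ 2. Given a set P of distinct points in ℝ^d, it is NP-hard to distinguish the case that P has a perfect partitioning from the case that every k-anonymous partitioning into boxes satisfies*

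$$C_{AVG}\ge \frac{d-d^{\eta}}{1+\min\{1,d/k\}}.$$

**Proof** Let M = D². Place red site i ∈ [M] at 2i·**1**. Place blue site j ∈ {2, …, M + D} at the point whose l-th coordinate is 2(j − l) + 1. Red coordinates are even and blue coordinates are odd.

Join red site i to blue site i + t for every t ∈ [D]. The vector from the red site to the blue site has signs σ_t. At the red end use cone O_t and the arm {e_t, …, (k − 1)e_t}. At the blue end use cone −O_t and the arm {−e_t}. This is a template, and its table has MDkN distinct points. Again, only the unsatisfiable case remains.

We claim that the region of an all-red class contains a red hub. If the class lies in one gadget, it meets two arms, and the claim follows. Otherwise, note that the red gadgets of all sites occur in the same order on every arm axis. Take one point of the class from an earlier gadget and one from a later gadget. On every arm axis, the first is below the later hub and the second is at or above it. On all other axes, the second agrees with that hub. So the region contains the hub.

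Symmetrically, the region of an all-blue class contains a blue hub. Put μ = min{1, d/k}. There are at most MN all-red classes. The number of all-blue classes is at most

$$\min\{M+D,\ MD/k\}\,N\le(\mu+1/D)MN.$$

By Lemma 2, at most M(M + D)δN ≤ MN/D classes contain both colors. Therefore

$$C_{AVG}\ge\frac{D}{1+\mu+2/D}\ge\frac{D-2}{1+\mu}.\qquad\square$$

Together with Proposition 1, these theorems show that, unless P = NP, the best polynomial-time ratio is Θ(d) for all three metrics, uniformly in k ≥ 2.

## 4. Regions with Omitted Faces

The hardness proof in [14] uses a closed box with one vertex deleted, which is not a product of intervals. Such a region can join two arms while avoiding their hub. We show that hardness persists with these regions when k is large.

**Trimmed Box** An *open face* of a closed box is obtained by replacing each of its intervals by an endpoint or by its relative interior. A trimmed box is a union of open faces of a closed box that includes the relative interior of that box.

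Every box is a trimmed box. The proofs of Proposition 1 and Lemma 2 apply unchanged to trimmed boxes.

We use Tarsi's lemma [1], which says that a minimally unsatisfiable CNF formula has more clauses than variables. It implies that if a Boolean cube is partitioned into t non-empty subcubes, then at most t − 1 coordinates are fixed by one or more of them.

**Lemma 3** *Let j > 0, and suppose that disjoint trimmed boxes cover the grid {−j, 0, j}^D, with any further coordinates held constant. Suppose that none of their closed boxes has an endpoint ±j on the first D axes. Let R₀ be the region containing the origin, and let S₀ ⊆ [D] be the set of axes on which its closed box does not contain both −j and j. Then at least |S₀| other regions meet the grid.*

**Proof** For S ⊆ S₀, let G(S) be the set of grid points that are zero on all axes of [D] outside S. We show by induction that at least |S| + 1 regions meet G(S). This is clear when S is empty.

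Otherwise, consider the corners {−j, j}^S of G(S). Those in any one of the closed boxes form a subcube and lie in a single open face. So the t regions containing corners partition them into subcubes. Let A ⊆ S be the set of axes fixed by at least one of these subcubes. Then t ≥ |A| + 1, and we are done if A = S.

If A ≠ S, then R₀ is not among the t regions, since its subcube would fix all of S. Each of the t closed boxes has −j, 0 and j in its interior on every axis of S∖A. If its region contained a point of G(S∖A), it would also contain the origin, which lies in the same open face. So the t regions miss G(S∖A). In particular, A is non-empty, and induction supplies |S∖A| + 1 further regions. □

**Theorem 3** *Fix 0 < ε < 1, d ≥ d₁(ε) and k ≥ k₁(ε, d). Given a multiset P in ℝ^d, it is NP-hard to distinguish the case that P has a perfect partitioning into boxes from the case that every k-anonymous partitioning into trimmed boxes satisfies*

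$$C_{MAX}\ge(1-\varepsilon)dk,\qquad C_{DM}\ge(1-\varepsilon)d\,k|P|,\qquad C_{AVG}\ge 1/\varepsilon.$$

**Proof** Apply Lemma 1 with K = 1 and a fixed r such that δ ≤ ε/20. Put D = d − r. Let X be the set of non-zero points of the grids {−j, 0, j}^D for j = 2, …, 2D(2D + 1) + 2. Put h = |X| + 1, and assume k ≥ h/δ.

Join one red site at the origin to blue sites at σ₀, …, σ_D. For edge t, the red cone consists of the vectors whose last positive coordinate is the t-th, with t = 0 meaning that none is positive. These cones partition ℝ^D. The red multiset consists of the points of X in the cone, filled up to size k − h with copies of e_t, where e₀ = 0. At the blue end use cone ℝ^D and h copies of 0. Then |P| = (D + 1)kN.

By Lemma 2, we may assume that the formula is unsatisfiable. For red gadget v, let a_v count the locations e₁, …, e_D that are not in the class of its hub. Let b_v count the classes that meet the gadget without being contained in it.

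We claim that a_v ≤ 2b_v. This is clear if b_v ≥ D, so assume otherwise. A class contained in the gadget includes at least two of the locations e₀, …, e_D, because k − h + |X| < k. So at most 2D + 1 regions meet the gadget. In the gadget's own coordinates, some grid level j avoids all their endpoints, and Lemma 3 applies. For t ∉ S₀, the point e_t lies in the same open face of R₀ as the hub. Hence a_v ≤ |S₀| ≤ b_v + a_v/2, which proves the claim.

Next we bound the sum of the b_v. If a region meets gadget v and a later red gadget, its closed box contains the upper gate, and does so in the interior on every arm axis. There is then a direction ξ ∈ {−1, 0, 1}^r in the matching coordinates such that every sufficiently small positive step from the gate along ξ lands in the relative interior. Disjoint regions have different ξ, so there are at most 3^r such regions. The same holds for earlier gadgets.

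Every other class counted by b_v contains a blue point and meets only one red gadget. By Lemma 2, for large d,

$$\sum_v b_v\le 2\cdot 3^rN+(D+1)\delta N\le 2\delta(D+1)N.$$

The class of hub v contains at least (D + 1 − a_v)(k − 2h) points of its gadget. By convexity,

$$\frac{C_{DM}}{k|P|}\ge(1-4\delta)^2(1-2\delta)^2(D+1)\ge(1-\varepsilon)d.$$

The bound on C_MAX follows from C_DM ≤ C_MAX·|P|. Finally, counting hub classes, other classes with a red point, and all-blue classes gives at most

$$N+\sum_v(b_v+a_v/2)+(D+1)Nh/k\le 6\delta(D+1)N$$

classes. Thus C_AVG ≥ 1/(6δ) ≥ 1/ε. □

## 5. Red-Blue Box Matching

It remains to prove Lemma 1. We first obtain an arbitrary constant gap in some constant dimension. We then amplify the gap until it exceeds any given power of the dimension.

### 5.1. Constraint Graphs

**Constraint Graph** This is a graph G in which each edge carries a set of accepted pairs of labels from ℤ_q for its two ends.

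The next lemma is a standard consequence of the PCP theorem [2, 13].

**Lemma 4** *For every ε > 0 there are constants q and Δ₀, and a polynomial-time map from 3CNF formulas to constraint graphs of degree at most Δ₀, with the following properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling of more than an ε fraction of the vertices violates an edge between two of them.*

**Proof** By [12, Section 2.1], we may assume that each variable occurs in five clauses and that, in the unsatisfiable case, every assignment fails a fixed positive fraction of the clauses. Place a constant-degree regular expander on the clauses. By the expander walk bound [4, Chapter 21], there is a constant ℓ such that at most an ε fraction of the walks of length ℓ avoid any given set of that density.

The vertices of G are these walks. The labels of a walk are the assignments to its variables that satisfy its clauses, repeated as needed to make their number q. Walks sharing a variable are adjacent, and their labels must agree on shared variables. Degrees are bounded. A partial labeling with no violated edge extends to one assignment satisfying every clause on every labeled walk, which proves the lemma.

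If some walk has no satisfying assignment, the formula is unsatisfiable. We then output a clique on ⌈1/ε⌉ vertices whose edges accept nothing. □

### 5.2. A Constant Gap

In the next lemma, every point has a *shade* as well as a color. A *link* is a red-blue box [y, u] whose two points have the same shade. The *corner* of a red-blue box is the pair consisting of y and the sign vector of u − y. Non-degenerate boxes with the same corner overlap.

**Lemma 5** *For every ε > 0 there are constants r₀, χ, Δ and a polynomial-time reduction from 3SAT that produces:*

- *points in ℚ^{r₀} in χ shades, with n red and n blue points of each shade, such that no red point agrees with a blue point in any coordinate;*
- *a graph Γ of degree at most Δ on the red points, whose edges join different shades.*

*If the formula is satisfiable, pairwise disjoint links match all the points. Otherwise, any set of links with distinct corners, in which links at Γ-adjacent points do not overlap, has at most εχn members. We may require n to exceed any given constant.*

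**Proof** Take G from Lemma 4 with parameter ε/2. Greedily divide its vertices into Δ₀² + 1 *groups*, so that vertices at distance one or two are in different groups. Taking disjoint copies of G preserves the conclusions of Lemma 4. By taking copies with cyclically shifted groups, we may assume that the groups are equal in size and as large as desired. Any two groups induce a subgraph whose components are single vertices or single edges.

For each vertex x and each j ∈ [L], create red points (x, s, j) for all *shifts* s ∈ ℤ_q, and blue points (x, b, j) for all *letters* b ∈ ℤ_q. Their shade is the pair consisting of j and the group of x. In Γ, join (x, s, j) to (x′, s, j) when xx′ is an edge of G, and to (x, s, j′) when j′ ≠ j.

There are three kinds of coordinates. Their number r₀ does not depend on L, and we set L = ⌈2^{r₀+1}/ε⌉.

**(I)** There is one coordinate for each pair of groups. Number the components induced by the pair 1, …, m. If x lies in component c, its red points get Lc + j and its blue points get Lc + j + 1/2. In all other groups, red points get 0 and blue points get L(m + 1) + 1.

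**(II)** There is one coordinate for each shift s, group γ and letter b. A red point gets 0 if its shift is s, and 3 otherwise. A blue point gets 1 if it has group γ and letter b, and 2 otherwise.

**(III)** There is one coordinate for each pair of groups γ < γ′ and each ordered pair of letters b, b′. Call a red point (x, s, j) *active* if x lies on an edge between these groups that accepts b − s at its γ end together with b′ − s at its γ′ end. The values are:

| Group | Red point | Blue point |
|---|---|---|
| γ | −2 if active, otherwise −4 | −1 if its letter is b, otherwise 3 |
| γ′ | 2 if active, otherwise −4 | 1 if its letter is b′, otherwise −3 |
| any other | −4 | 4 |

*The satisfiable case.* Let A be a satisfying labeling, and match the red point (x, s, j) to the blue point (x, A(x) + s, j). Consider the links at distinct red points (x, s, j) and (x′, s′, j′). A coordinate (I) separates them unless j = j′ and the vertices x, x′ are equal or adjacent.

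In that situation, suppose first that s ≠ s′. The two blue points differ in group or in letter, so a coordinate (II) gives the intervals [0, 1] and [2, 3]. If s = s′, then xx′ is an edge. In the coordinate (III) for their groups and letters, both red points are active, and the intervals are [−2, −1] and [1, 2].

*The unsatisfiable case.* Consider a set of links as in the statement. Call a link *straight* if both of its points come from the same vertex x. In coordinates (II) and (III), the sign of a link depends only on its red point. In coordinates (I), straight links have positive sign. So the set has at most one straight link at each red point.

Fix s and j. Give x the label b − s if the set contains the straight link from (x, s, j) to (x, b, j). Suppose that these labels violate an edge xx′. We check that the two links overlap in every coordinate.

- In a coordinate (I) or (III) for a pair other than the groups of x and x′, one of the two intervals spans the whole range.
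- In the coordinate (I) for their own groups, the intervals coincide.
- In a coordinate (II), they have the same red value and sign.
- In a coordinate (III) for their own groups, both red points are inactive or both are active. If inactive, both intervals start at −4. If active, their letters are not the pair b, b′, since the edge is violated. So one interval is [−2, 3] or [−3, 2], and it overlaps the other.

This contradicts the assumption on Γ-adjacent points. So at most an ε/2 fraction of the vertices are labeled. Summing over s and j gives at most εχn/2 straight links.

Now take two links in the set that are not straight, start at (x, s, j) and (x, s, j′), and have the same sign vector. Their corners are distinct, so j ≠ j′ and the red points are Γ-adjacent. Consider a coordinate (I) in which x lies in component c. Both blue points belong to other components. Hence both intervals contain (Lc + L, Lc + L + 1), or both contain (Lc + 1/2, Lc + 1). In every other coordinate the red values and signs agree. The links overlap, again a contradiction.

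Each pair (x, s) therefore contributes at most 2^{r₀} links that are not straight. Their total is at most 2^{r₀}χn/L ≤ εχn/2. □

### 5.3. Amplifying the Gap

We take a w-fold product of the preceding construction, placing each factor in one of many blocks of coordinates. The number of blocks adds to the dimension, while the gaps of the factors multiply.

**Proof of Lemma 1** Apply Lemma 5 with ε = 10^(−K−1), and call its points *base points*. Put λ = 2^{r₀} and β = ε/λ, and fix an even f ≥ 2 with 2^f β ≥ 1. Let r = 10^w, where w is sufficiently large in terms of these constants. Put W = 8^w and T = W^{4f}.

*Step 1: Types.* A *block* is a pair (i, l) ∈ [w] × [W], and i is its *slot*. A *type* chooses one block and one shade in each slot, so it is an element of ([W] × [χ])^w. We need T types with two properties.

**(T1)** Any two share at most 8f blocks.

**(T2)** For all A₁, …, A_w ⊆ [W] × [χ], at most 2T∏ᵢ(|Aᵢ|/(Wχ)) + W² of the types lie in A₁ × ⋯ × A_w.

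Choose the types independently and uniformly. Property (T1) fails with probability at most T²(w/W)^{8f+1} = w^{8f+1}/W. For fixed sets in (T2), the count X is binomial, with mean ν say, and the expectation of 2^X is at most e^ν ≤ 4^ν. So X exceeds 2ν + W² with probability at most 2^(−W²). There are only 2^{wWχ} choices of sets. Both properties therefore hold for some choice of types.

*Step 2: Separators.* Two types *clash* if they share a block and give it different shades. A *separator* marks some types low and some others high, so that no low type clashes with a high type. We want a short list of separators that gives opposite marks, at least once, to every two distinct non-clashing types.

Give each block an independent random state. The state is "low" with probability 1/3, "high" with probability 1/3, and otherwise a uniformly random shade. Mark a type low if at least one of its blocks is low, and each of its blocks is either low or in the shade that the type gives it. Mark types high in the same way. A block shared by a low type and a high type must be in the shade of both, so this is a separator.

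Two distinct non-clashing types share at most 8f < w blocks. They receive opposite marks if their shared blocks get the common shades, the other blocks of the first are low, and the other blocks of the second are high. This has probability at least 9^(−w)χ^(−8f). By a union bound, some list of ⌈2·9^w χ^{8f} ln T⌉ separators suffices.

The types and separators do not depend on the formula, so they can be built into the reduction.

*Step 3: Points.* A red point consists of a type and, for each slot, a red base point of the shade chosen there. Blue points are defined in the same way. Thus N = Tn^w.

Each block receives r₀ coordinates. In a block of its own type, a point has the coordinates of its base point for that slot. In every other block, all its coordinates are −H if it is red and H if it is blue. Here H exceeds the absolute values of all base coordinates.

Each separator receives one coordinate. The red and blue values are 1 and 2 for low types, 3 and 4 for high types, and 1 and 4 for unmarked types. For large w, the number of coordinates is

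$$w\,8^w r_0+\lceil 2\cdot 9^w\chi^{8f}\ln T\rceil\le 10^w.$$

Pad to dimension r with coordinates that are 0 on red points and 1 on blue points.

If the formula is satisfiable, match the points within each type by using the base matching in every slot. Two boxes of the same type, or of clashing types, use distinct base links in some shared block, and so are disjoint. Any other two are separated by a separator. This proves (a).

*Step 4: Counting boxes.* Now suppose that the formula is unsatisfiable, and that there are more than N/r^K pairwise non-overlapping red-blue boxes.

First consider boxes whose red and blue points have two given distinct types. They all overlap outside the blocks shared by those types. Two of them with the same corners in all shared blocks would therefore overlap. By (T1), at most T²(λn)^{8f} boxes of the family join distinct types. Since 8f < w, this is at most N/(2r^K) once n exceeds a constant.

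Let I be the remaining family. With Ω = T(λn)^w, we have

$$|I|\ge \frac{N}{2r^K}=\tfrac12(10\beta)^w\,\Omega.$$

Let Y be the set of all pairs of a red base point and a sign vector, so |Y| = χλn. In each slot, a box of I uses one block and a base link in that block. Its *entry* in the slot is the element of [W] × Y giving the block and the corner of the link. There are Z = W|Y| possible entries per slot. A box of I is determined by its type and entries, since two boxes agreeing in these overlap.

Let F be a set of at most f slots, and let Aᵢ ⊆ [W] × Y for i ∉ F. We claim that the number of boxes of I with prescribed entries in F, and with entries in Aᵢ elsewhere, is at most

$$\Omega Z^{-|F|}\Big(2\prod_{i\notin F}\frac{|A_i|}{Z}+\beta^w\Big).\tag{1}$$

To see this, number the elements of Y of each shade 1, …, λn. Fix the number used in every slot; in F it is already prescribed. The conditions then restrict the type to a product set, to which (T2) applies. Summing over the (λn)^{w−|F|} choices gives (1) with W²(Wχ)^{|F|}/T in place of β^w. Since χ ≤ W, that quantity is at most W^(−f) ≤ β^w.

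*Step 5: A dense subfamily.* Let J consist of the boxes of I with prescribed entries in a set F of slots. Call J *dense* if

$$|J|\ge\tfrac12(10\beta)^w\,\Omega\,(2^w/Z)^{|F|}.\tag{2}$$

The family I is dense, with F empty. Choose a dense J for which |F| is even, at most f, and as large as possible. If |F| = f, then (1) and (2) give 10^w ≤ 6, which is false. Hence |F| ≤ f − 2. By maximality, prescribing entries in two more slots leaves at most |J|4^w/Z² boxes of J.

Fix i ∉ F. Call an entry *flexible* in slot i if the following holds: for every set of at most λΔw blocks in slots outside F ∪ {i}, some box of J has this entry in slot i and uses none of those blocks.

If an entry is not flexible, every box of J having it uses one of at most λΔw such blocks. These boxes are covered by at most λΔw|Y| subfamilies, each obtained from J by prescribing entries in two more slots. Summing over slots and entries, the number of boxes of J with a non-flexible entry outside F is at most

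$$wZ\cdot\lambda\Delta w|Y|\cdot\frac{|J|4^w}{Z^2}=\frac{\lambda\Delta w^2}{2^w}|J|\le\frac{|J|}{2}.\tag{3}$$

*Step 6: Few entries are flexible.* Fix a block (i, l) with i ∉ F. For each flexible entry in this block, choose a representative box of J having that entry. Call two representatives *adjacent* if their red base points in slot i are Γ-adjacent. Each is adjacent to at most λΔ others. By flexibility, we can choose them one at a time so that adjacent representatives share no block in slots outside F ∪ {i}.

Consider two adjacent representatives. Their types clash at (i, l), so they overlap in every separator coordinate, and they agree in the padding coordinates. In each slot of F, they use the same block with the same corner, and so overlap in that block. In every other block except (i, l), at least one of them spans [−H, H] on all axes.

Since the two boxes do not overlap, their links in block (i, l) do not overlap. By Lemma 5, the block has at most εχn = β|Y| flexible entries. So at most a β fraction of the entries in any slot outside F are flexible.

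Apply (1) with Aᵢ equal to the set of flexible entries in slot i. Together with (2) and (3), this gives

$$\tfrac14(10\beta)^w\,\Omega Z^{-|F|}\le\frac{|J|}{2}\le 3\beta^{w-f}\,\Omega Z^{-|F|}.$$

Thus 10^w ≤ 12β^(−f), which is false for large w. This proves (b). □

## 6. Related Work

The model, the greedy algorithm and the cross configuration are due to LeFevre, DeWitt and Ramakrishnan [14]. The closest later work is that of Du et al. [10], who place the approximability of the largest class size in the plane between 4/3 and 5. Berman, DasGupta and Muthukrishnan [6] give approximation algorithms for tiling a two-dimensional array with as many rectangles of a given minimum weight as possible. Both papers impose the minimum weight on every rectangle, whereas we follow [14] in permitting empty regions. Hardness results for suppressing table cells, such as [15], concern a different objective.

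Caraballo et al. [7] prove NP-hardness and give a factor-4 approximation for matching red and blue points with disjoint rectangles in the plane. Chlebík and Chlebíková [9] prove APX-hardness of independent set for explicitly given boxes in dimension three or more. In Lemma 1, every red-blue pair defines a permitted box, so unintended pairs must also be controlled.

Several of our tools are borrowed. Lemma 4 combines the consistency graph of [13] with expander walks as in [2]. Representing bounded-degree graphs by boxes through a distance-two coloring appears in [8], and assigning coordinates to pairs of color classes appears in [11]. Property (T1) is a design in the sense of Nisan and Wigderson [16]. Step 5 adapts the passage to a spread subfamily used in work on sunflowers [3].

## 7. Conclusion and Future Work

Unless P = NP, the Mondrian algorithm has the best possible dependence on the number of attributes for partitioning into boxes, under all three metrics and for every k ≥ 2. Its leading constant is optimal for the largest class size, and approaches the optimum for the discernability metric as k grows.

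Several gaps remain. For C_AVG, our bounds differ by a factor of up to 4 + o(1). For trimmed boxes, our results need large k and duplicate records, and we show only that the ratio for C_AVG is unbounded as d grows. Finally, the dimension required by our proofs is very large, so they do not narrow the known gap in the plane.

## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combinatorial Theory A*, 43, 1986.

[2] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5, 1995.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[4] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[5] R. Bayardo and R. Agrawal. Data privacy through optimal k-anonymization. In *ICDE*, 2005.

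[6] P. Berman, B. DasGupta, and S. Muthukrishnan. Approximation algorithms for MAX-MIN tiling. *J. Algorithms*, 47, 2003.

[7] L. E. Caraballo, C. Ochoa, P. Pérez-Lantero, and J. Rojas-Ledesma. Matching colored points with rectangles. arXiv:1309.3696, 2013.

[8] L. S. Chandran, M. C. Francis, and N. Sivadasan. Boxicity and maximum degree. *J. Combinatorial Theory B*, 98, 2008.

[9] M. Chlebík and J. Chlebíková. Approximation hardness of optimization problems in intersection graphs of d-dimensional boxes. In *SODA*, 2005.

[10] W. Du, D. Eppstein, M. T. Goodrich, and G. S. Lueker. On the approximability of geometric and geographic generalization and the min-max bin covering problem. In *WADS*, 2009. arXiv:0904.3756.

[11] L. Esperet and G. Joret. Boxicity of graphs on surfaces. *Graphs and Combinatorics*, 29, 2013.

[12] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

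[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

[14] K. LeFevre, D. J. DeWitt, and R. Ramakrishnan. Mondrian multidimensional k-anonymity. In *ICDE*, 2006.

[15] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Computer and System Sciences*, 49(2), 1994.

[17] L. Sweeney. K-anonymity: A model for protecting privacy. *Int'l Journal on Uncertainty, Fuzziness and Knowledge-Based Systems*, 10(5), 2002.
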